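\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\sffamily The Price of Not Truncating:\\ Optimal Tail Bounds for Plain Stochastic Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the best confidence that Stochastic Gradient Descent can reach under heavy-tailed noise when the gradients are not truncated, the step-sizes are fixed in advance, and the output is an arbitrary function of the run. The objective is convex and Lipschitz with a bounded set of near-minimizers, and the domain may be unbounded. We show that truncation is not needed for a poly-logarithmic dependence on the failure probability $\delta$. If the noise has a finite moment of order $p>1$, a cyclic schedule with growing peaks needs only order $\log^{2+1/(p-1)}(1/\delta)$ iterations. We prove a matching lower bound for every schedule and every output rule, already in dimension two. Under finite variance, the complexity is therefore exactly of order $\log^3(1/\delta)$, against $\log(1/\delta)$ with truncation. For sub-Weibull noise of shape $\theta>1$, we show that the optimal exponent of $\log(1/\delta)$ is $2-1/\theta$, while the known bounds have exponent $\theta$. The upper bounds hold for Stochastic Mirror Descent with squared-norm regularizers.
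\end{abstract}

\section{Introduction}
\emph{Stochastic Mirror Descent} (SMD) and its Euclidean instance, \emph{Stochastic (sub-)Gradient Descent} (SGD), are often run only once. One therefore wants to know how many iterations make a single run $\eps$-optimal with probability $1-\delta$. For convex Lipschitz objectives and sub-Gaussian noise, this number is linear in $\log(1/\delta)$ \citep{Liu2023}. The same holds under heavy-tailed noise if the gradients are truncated \citep{Liu2026}. \citet{Eldowa2024} asked how far one can go with the plain algorithm. On unbounded domains, their bounds give an iteration count of order $\log^\theta(1/\delta)$ for sub-Weibull noise of shape $\theta$, and of order $\delta^{-1/(p-1)}$ for noise with $p>4$ moments. Like much of the literature, they regard truncation as necessary for a poly-logarithmic dependence on $1/\delta$ when only low-order moments exist.

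The lower bounds behind this view concern outputs that are linear in the observed gradients, such as the last iterate or an average of the iterates. They leave open what the plain recursion itself can achieve. A better output alone does not help. A single large gradient can throw the iterate so far that, with decreasing step-sizes, it never returns and the rest of the run is uninformative. Larger steps can bring it back, but they also amplify later noise. Moreover, a schedule fixed in advance cannot know when they are needed.

In this paper, we optimize over all step-size schedules and all output rules. We assume that the $\eps$-optimal points lie within a distance $D$ of the starting point, and we place no bound on the domain. The following table gives the dependence of the number of iterations on $\delta$, with $L=\log(e/\delta)$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccc}
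noise & plain, known bounds & \textbf{plain, optimal (this paper)} & truncated\\ \hline
finite variance & $1/\delta$ & $\Theta(L^3)$ & $L$\\
finite $p$-th moment, $p>1$ & polynomial in $1/\delta$ & $\Theta(L^{2+1/(p-1)})$ & $L$\\
sub-Weibull, $\theta>1$ & $L^\theta$ & $L^{2-1/\theta+o(1)}$ & $L$
\end{tabular}
\end{center}
Thus, under finite variance, the best failure probability of plain SGD after $T$ steps is $\exp(-\Theta(T^{1/3}))$. Truncation is not needed for poly-logarithmic confidence. However, no schedule and no output rule can match it once the tails are heavier than exponential.

The upper bounds (Section~\ref{sec:upper}) use cycles of decaying step-sizes whose peaks grow geometrically, together with an output rule that has no threshold. The lower bounds (Section~\ref{sec:lower}) reduce the problem to covering a line with random intervals. We solve this covering problem for an arbitrary schedule through a packing inequality and percolation on the dyadic tree. Finally, in Section~\ref{sec:nec}, we show that the polynomial dependence on $1/\delta$ returns if one gives up the growing steps, the non-linear output, or the bound on the $\eps$-optimal set.

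\section{Related Works}
For \emph{plain} SMD, the closest work is that of \citet{Eldowa2024}, whose two noise models we adopt. Last iterate bounds under sub-Weibull noise also appear in \citep{LiuZhou2024}. On the negative side, \citet{Sadiev2023} give a problem on which the last iterate of SGD has a polynomial dependence on $1/\delta$. For $p\in(1,2)$, \citet{Fatkhullin2025} prove such a lower bound for every output that is a fixed linear combination of the gradients. \citet{Suvorikova2026} prove sharp polynomial bounds for averaged SGD when $p\ge2$, and note that robust final aggregation is outside the scope of their lower bound. We are not aware of an earlier poly-logarithmic guarantee for the plain recursion on an unbounded domain under a moment assumption alone. Nor do we know of a separation from truncated methods that covers all schedules and outputs.

For \emph{truncated} methods, see \citep{Gorbunov2020,Nguyen2023,Liu2026}. Another way to raise the confidence is to combine \emph{several runs} by a majority argument \citep{Nemirovski1983,Hsu2016,Davis2021}. Our output rule belongs to this family, although it acts on a single trajectory and makes no extra queries.

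Each of our cycles is a \emph{geometric step decay}. Its use together with the linear growth of a convex function outside a sublevel set is due to \citet{Yang2018}; see also \citep{Davis2019}. Cyclic schedules are common in practice \citep{Loshchilov2017}. Our question is analogous to that of \citet{Altschuler2025} and \citet{Grimmer2024}, who ask how much of the benefit of momentum can be obtained from step-sizes alone. Our lower bound borrows the viewpoint of random coverings \citep{Shepp1972} and percolation on trees \citep{Lyons1992}, but uses no result from these works.

\section{Problem Setting}
We minimize a continuous convex function $f$ over a closed convex set $\X\subseteq\R^d$. Let $x^*$ be a minimizer and $f^*=f(x^*)$. A query at $x_t$ returns $\hat g_t=g_t-\xi_t$. Here $g_t\in\partial f(x_t)$ is determined by the past and $\E_t\xi_t=0$, where $\E_t$ is the expectation conditioned on the history before the $t$-th answer. Given a regularizer $\psi$ with Bregman divergence $B_\psi(x,y)=\psi(x)-\psi(y)-\ip{\nabla\psi(y)}{x-y}$, SMD starts at $x_1\in\X$ and sets
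\begin{equation}\label{eq:smd}
x_{t+1}=\argmin_{x\in\X}\ \eta_t\ip{\hat g_t}{x}+B_\psi(x,x_t)\,.
\end{equation}
A \emph{plain method} with horizon $T$ consists of deterministic step-sizes $\eta_1,\dots,\eta_T>0$ and an output $\hat x\in\X$. The output is a measurable, possibly randomized, function of $\hat g_1,\dots,\hat g_T$. Both may depend on all the parameters introduced below. The method \emph{fails} if $f(\hat x)-f^*>\eps$. We fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$.

\begin{assumption}\label{as:reg}
For some norm $N$, $\psi(x)=\frac12N(x-x_1)^2$. Moreover, $\psi$ is differentiable and $1$-strongly convex with respect to $\|\cdot\|$.
\end{assumption}
This covers SGD and the usual $\ell_q$ regularizers. We call a problem \emph{Euclidean} if $\X=\R^d$ and both norms are $\|\cdot\|_2$, so that $x_{t+1}=x_t-\eta_t\hat g_t$.

\begin{assumption}\label{as:lip}
For every $t$, $\|g_t\|_*\le G$.
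\end{assumption}
\begin{assumption}\label{as:loc}
Every $x\in\X$ with $f(x)-f^*\le\eps$ satisfies $N(x-x_1)\le D$.
\end{assumption}
Assumption~\ref{as:loc} holds with a finite $D$ whenever the set of minimizers is bounded. If the minimizer is unique, the best $D$ tends to the usual initial distance $N(x^*-x_1)$ as $\eps\to0$. On the noise, we impose one of the next two conditions.
\begin{assumption}\label{as:poly}
For some $p>1$ and $\phi>0$, $\E_t\|\xi_t\|_*^p\le\phi^p$ for every $t$.
\end{assumption}
\begin{assumption}\label{as:wei}
For some $\theta>1$ and $\phi>0$, $\E_t\exp\big((\|\xi_t\|_*/\phi)^{1/\theta}\big)\le2$ for every $t$.
\end{assumption}
Either one implies $\E_t\|\xi_t\|_*^q\le\sigma^q$ for some $q\in(1,2]$. In the first case we take $q=\min\{p,2\}$ and $\sigma=\phi$. In the second we take $q=2$ and $\sigma^2=2\Gamma(2\theta+1)\phi^2$. The results are stated in terms of
\[
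\bar G=GD/\eps\,,\qquad \bar\phi=\phi D/\eps\,,\qquad L=\log(e/\delta)\,.
\]
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $p$ or $\theta$ and may change from line to line.

\section{Upper Bound Analysis}\label{sec:upper}
Dividing $x-x_1$ by $4D$ and $f$ by $\eps$ maps a run of \eqref{eq:smd} to another run, with the step-sizes multiplied by $\eps/(16D^2)$. Hence, in this section and its proofs, we take $\eps=1$ and $D=1/4$, so that $G=4\bar G$ and $\phi=4\bar\phi$. We track the radius
\[
r_t=\sqrt{2B_\psi(x^*,x_t)}\ \ge\ \|x_t-x^*\|\,.
\]

Our schedules are concatenations of stages. A \emph{stage} of scale $R\ge2$ and length $n$ consists of $n$ steps of size $\eta=2R/n$. We always require
\begin{equation}\label{eq:n0}
n\ge\max\big\{2^{20}G^2,\ (60\sigma)^{q/(q-1)}\big\}\,.
\end{equation}
When discussing a single stage, we number its steps $1,\dots,n$, but in $N(\cdot-x_1)$ the point $x_1$ is always the start of the whole run. The noise in a stage is summarized by
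\[
Z=\frac{2^{11}}{n}\bigg(\max_{k\le n}\Big|\sum_{t=1}^k\ip{\xi_t}{u_t}\Big|+\Big(\sum_{t=1}^n\|\xi_t\|_*^2\Big)^{1/2}\bigg)\,,\qquad
u_t=\frac{x_t-x^*}{\sqrt{r_t^2+(R/256)^2}}\,.
\]
The vectors $u_t$ are predictable and satisfy $\|u_t\|\le1$. As with the normalization of \citet{Eldowa2024}, this allows us to bound $Z$ regardless of the position of the iterate. A stage is \emph{calm} if $Z\le1$.

\begin{lemma}\label{lem:stage}
Under Assumptions~\ref{as:reg}--\ref{as:loc}, a stage of scale $R$ that starts at radius $r$ satisfies the following.
\begin{enumerate}[(i)]
\item Throughout the stage and at its end, the radius is at most $r+\frac{R}{128}\max\{1,Z^2\}$.
\item If the stage is calm and $r\le2R$, the final radius is at most $R$.
\end{enumerate}
\end{lemma}

Thus, calm stages of scales $2^j,2^{j-1},\dots,2$ bring any radius up to $2^{j+1}$ down to $2$. To extract a solution, we designate some stages of scale $256$ as \emph{probes}. A probe is \emph{successful} if it is calm and starts at radius at most $2$. Success cannot be observed, so we attach to each probe a candidate and a score:
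\[
y=\frac1n\sum_{t=1}^nx_t\,,\qquad S=\max_{t\le n}N(x_t-x_1)+\eta\Big(\sum_{t=1}^n\|\hat g_t\|_*^2\Big)^{1/2}\,.
\]
If there are $K$ probes, \emph{the output $\hat x$ is the average of the $\lceil K/2\rceil$ candidates with the smallest scores}. The scores never influence the iterates.

\begin{theorem}\label{thm:general}
Let Assumptions~\ref{as:reg}--\ref{as:loc} hold, and let $\E_t\|\xi_t\|_*^q\le\sigma^q$ for some $q\in(1,2]$. For any concatenation of stages with $K$ probes,
\[
P\big(f(\hat x)-f^*>\eps\big)\le e^{-K}+P\big(\text{more than $K/2$ probes are unsuccessful}\big)\,.
\]
\end{theorem}
\begin{proof}
In a successful probe, Lemma~\ref{lem:stage}(i) gives $r_t\le4$. Hence $N(x_t-x_1)\le17/4$ by Lemma~\ref{lem:basic}(i) in Appendix~\ref{app:basic}. The second term of the score is at most $512(G/\sqrt n+2^{-11})\le3/4$. Therefore, successful probes have $S\le5$.

Now consider any probe. Let $\Delta=f(y)-f^*$ and $X_t=\frac{10}{n}\ip{\xi_t}{x_t-x^*}\,\I\{r_t\le6\}$. On the event $S\le5$, we have $r_t\le6$ for all $t\le n$. Summing Lemma~\ref{lem:basic}(iii) and using convexity then gives
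\[
10\Delta\le10\cdot\frac{36+25}{1024}+\sum_tX_t\,.
\]
On the same event, $(\sum_t\|\xi_t\|_*^2)^{1/2}\le5/\eta+G\sqrt n\le11n/1024$. Since $|X_t|\le60\|\xi_t\|_*/n$, this gives $\sum_tX_t^2\le1$. Thus $10\Delta\le2+\sum_t(X_t-X_t^2)$ whenever $S\le5$.

We use a self-normalized bound in the style of \citet{Bercu2008}. For all real $x$,
\[
e^{x-x^2}\le1+x+|x|^q\,.
\]
Indeed, for $|x|\le1$ this follows from $e^x\le1+x+x^2$. For $|x|\ge1$, the left side is at most $1$ and the right side is at least $1$. By \eqref{eq:n0}, $\E_te^{X_t-X_t^2}\le1+(60\sigma/n)^q\le1+1/n$. Hence, conditionally on the history before the probe,
\[
\E\exp\big(10\Delta\,\I\{S\le5\}\big)\le1+e^3\le e^4\,.
\]
Applying this to the $K$ probes in turn, Markov's inequality shows that $\sum_k\Delta_k\I\{S_k\le5\}\le K/2$ with probability at least $1-e^{-K}$. If, in addition, at least $\lceil K/2\rceil$ probes are successful, every selected probe has score at most $5$. As the $\Delta_k$ are non-negative, convexity gives $f(\hat x)-f^*\le1$.
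\end{proof}

It remains to design schedules in which most probes succeed. Under Assumption~\ref{as:poly}, we use cycles $k=1,2,\dots$. Cycle $k$ consists of stages of scales $2^{k+1},2^k,\dots,2$, followed by a probe. All its stages have length
\[
n_k=\Big\lceil C\big(1+\bar G^2+\bar\phi^2\log(ek)+\bar\phi^{\frac p{p-1}}k^{\frac1{p-1}}\big)\Big\rceil\,.
\]
This schedule depends on neither $\delta$ nor the horizon.

\begin{corollary}\label{cor:poly}
Under Assumptions~\ref{as:reg}--\ref{as:poly}, the output after $K$ cycles fails with probability at most $2e^{-K/32}$. In particular, for any $\delta\in(0,1)$, it is $\eps$-optimal with probability at least $1-\delta$ after
\[
T\le C\Big(\big(1+\bar G^2+\bar\phi^2\log(eL)\big)L^2+\bar\phi^{\frac p{p-1}}L^{2+\frac1{p-1}}\Big)
\]
iterations.
\end{corollary}

The proof is in Appendix~\ref{app:upper}. The exponent arises as follows. We need about $L$ cycles, each succeeding with constant probability. The peaks must grow, since a large gradient at a peak puts the iterate beyond the reach of all later cycles with the same peak. A typical cycle therefore has about $L$ stages. Each stage must then be calm with probability $1-O(1/L)$, which costs a factor $L^{1/(p-1)}$ in its length.

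Under sub-Weibull noise, very reliable stages are cheaper, and it pays to nest the cycles. A few reliable descents at large scales are each shared by many short cycles at smaller scales. The construction, also in Appendix~\ref{app:upper}, gives the following.

\begin{corollary}\label{cor:wei}
Under Assumptions~\ref{as:reg}--\ref{as:loc} and~\ref{as:wei}, for any $\gamma>0$ and $\delta\in(0,1)$, there is a plain method that fails with probability at most $\delta$ and has horizon
\[
T\le C_{\theta,\gamma}\,(1+\bar G^2+\bar\phi^2)\,L^{2-1/\theta+\gamma}\,,
\]
where $C_{\theta,\gamma}$ depends only on $\theta$ and $\gamma$.
\end{corollary}
Notice that $2-1/\theta<\min\{\theta,2\}$ for every $\theta>1$.

\section{Lower Bound Analysis}\label{sec:lower}
We now show that these exponents cannot be improved.\footnote{The proofs for this section are in Appendix~\ref{app:lower}.} We consider Euclidean problems and rescale so that $D=5$ and $\eps=1/10$. Then $G=\bar G/50$ and $\phi=\bar\phi/50$. Let $x_1=4e_1$ and
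\[
f_\pm(x)=\max\Big\{\tfrac12\big\|x\mp\tfrac14e_1\big\|,\ \|x\|-\tfrac14\Big\}\,.
\]
Both functions are convex and $1$-Lipschitz, with minimum zero. Their $\eps$-optimal sets lie in the balls of radius $1/5$ around $\pm e_1/4$. These sets are therefore disjoint, and Assumption~\ref{as:loc} holds. For $\|x\|>3/4$, both functions equal $\|x\|-1/4$. A run that stays outside the unit ball thus cannot tell them apart.

The oracle uses the subgradient of least norm and the noise $\xi_t=J_t\zeta_t$. The magnitudes $J_t$ are i.i.d. For the unit vectors $\zeta_t$, either of two choices will do, with randomness independent of the magnitudes.
\begin{itemize}
\item \emph{Planar oracle:} $d=2$, and $\zeta_t$ is a unit vector orthogonal to $x_t$ with a uniformly random sign.
\item \emph{Additive oracle:} $d=T^2+1$, and the $\zeta_t$ are i.i.d.\ uniform on $\{\pm e_2,\dots,\pm e_d\}$.
\end{itemize}
Define $A_t=\sum_{s<t}\eta_s$, and identify step $s<T$ with the interval $[A_s,A_{s+1})$. A time $t\le T$ is \emph{covered} if $A_t\le3$, or if $\eta_sJ_s\ge1+A_t-A_{s+1}$ for some $s<t$. Let $\mathcal C$ be the event that all times are covered.

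\begin{lemma}\label{lem:reduction}
With either oracle, the failure probabilities of any plain method on $f_+$ and $f_-$ sum to at least $P(\mathcal C)/2$.
\end{lemma}

The difficulty is to bound $P(\mathcal C)$ from below without any regularity of the schedule. A \emph{cell} of level $j\ge0$ is a dyadic interval $Q=[i2^j,(i+1)2^j)$ with $i\ge1$ that contains some $A_t$, $t\le T$. There are finitely many cells. To make different levels independent, we build the noise in layers. Given $J_0\ge6$ and a positive non-increasing function $\chi$, let
\begin{equation}\label{eq:layers}
J_t=\max\Big\{J_0,\ \sup_{i\ge3}2^ib_{t,i}\Big\}\,,\qquad P(b_{t,i}=1)=1-\exp\big(-2^{-i}\chi(2^i)\big)\,,
\end{equation}
where the $b_{t,i}$ are independent Bernoulli variables.

The next lemma assigns to each cell a number $\mu_Q$ that measures how slowly the schedule approaches it. Cells that are approached slowly are hard to cover, but a schedule with $T$ steps has few of them, \emph{over all levels together}.

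\begin{lemma}\label{lem:cells}
For any schedule and the noise \eqref{eq:layers}, there are independent events $E_Q$, indexed by the cells, with the following properties. Each $E_Q$ is an increasing event of finitely many $b_{t,i}$, and on $E_Q$ every $t$ with $A_t\in Q$ is covered. Writing $P(E_Q)=1-e^{-\lambda_Q}$, each cell is either \emph{free}, meaning that $\lambda_Q=\infty$, or has a number $\mu_Q>J_0/3$ with $\lambda_Q\ge\chi(6\mu_Q)/24$. Moreover, for every $u>0$,
\begin{equation}\label{eq:packing}
\#\{Q\text{ not free}:\ \mu_Q\ge u\}\le 8T/u\,.
\end{equation}
\end{lemma}

A time is covered as soon as one of the cells containing $A_t$ has its event occur. For sub-Weibull noise, it is enough to use one well-chosen level. For polynomial tails, the sharp exponent requires all the levels at once, and the next proposition provides the needed estimate. Let $F(z)=-\log(1-e^{-z})$, with $F(\infty)=0$.

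\begin{proposition}\label{prop:tree}
Let $a,H\ge1$ be integers and $\tau=a/(a+H)$. With probability at least
\[
\exp\Big(-\tau\sum_Q\ \sup_{0<y\le1}y^{a-1}F\big(y\lambda_Q/\tau\big)\Big)\,,
\]
every $A_t\ge2^H$ lies in a cell $Q$ for which $E_Q$ occurs.
\end{proposition}

Choosing $\chi$ according to the noise model, we obtain the following.

\begin{theorem}\label{thm:lower}
Let $\bar G\ge50$ and $\bar\phi\ge C$. For every $T$ and each noise model, there are two Euclidean problems on $\R^2$ that satisfy the noise assumption and Assumptions~\ref{as:reg}--\ref{as:loc}, and such that every plain method with horizon $T$ fails on one of them with probability at least
\begin{enumerate}[(i)]
\item $\exp\Big(-C-C\big(T/\bar\phi^{\frac p{p-1}}\big)^{\frac{p-1}{2p-1}}\Big)$ under Assumption~\ref{as:poly};
\item $\exp\Big(-C-C\big(T/\bar\phi\big)^{\frac{\theta}{2\theta-1}}\Big)$ under Assumption~\ref{as:wei}.
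\end{enumerate}
The same holds with additive, symmetric, i.i.d.\ noise in dimension $T^2+1$.
\end{theorem}

The two problems do not depend on the schedule, and the proof bounds the sum of the two failure probabilities. Hence the theorem also covers random schedules drawn independently of the noise.

Let $T^*(\delta)$ be the least horizon at which, in every dimension, some plain method fails with probability at most $\delta$ on all Euclidean problems with the given parameters. Solving the bounds of Theorem~\ref{thm:lower} for $T$ and comparing with Corollaries~\ref{cor:poly} and~\ref{cor:wei} gives our main conclusion.

\begin{corollary}\label{cor:main}
Let $\bar G\ge50$ and $\bar\phi\ge C$.
\begin{enumerate}[(i)]
\item Under Assumption~\ref{as:poly}, for all sufficiently small $\delta$,
\[
c\,\Big(\frac{\phi D}{\eps}\Big)^{\frac p{p-1}}\log^{2+\frac1{p-1}}\frac e\delta\ \le\ T^*(\delta)\ \le\ C\,\Big(\frac{\phi D}{\eps}\Big)^{\frac p{p-1}}\log^{2+\frac1{p-1}}\frac e\delta\,.
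\]
If $p\le2$ and $G\le\phi$, this holds for all $\delta\le c$.
\item Under Assumption~\ref{as:wei}, $T^*(\delta)=\log^{2-1/\theta+o(1)}(1/\delta)$ as $\delta\to0$.
\end{enumerate}
\end{corollary}

For $p=2$, this corresponds to the error rate $\phi D\log^{3/2}(1/\delta)/\sqrt T$, which exceeds the rate of truncated methods by exactly a factor $\log(1/\delta)$. In case (ii) we determine only the exponent. The lower-order factor and the sharp dependence on $\bar\phi$ remain open.

\section{Necessity of the Ingredients}\label{sec:nec}
Corollary~\ref{cor:poly} uses growing step-sizes, a non-linear output, and Assumption~\ref{as:loc}. None of the three can be removed. Let $U_\delta=\delta^{-1/p}$ under Assumption~\ref{as:poly}, and $U_\delta=L^\theta$ under Assumption~\ref{as:wei}.

\begin{proposition}\label{prop:nec}
Let $\bar G\ge50$, $\bar\phi\ge C$ and $\delta\le1/16$. Suppose that, in dimension $T^2+1$, a plain method with horizon $T$ fails with probability at most $\delta$ on all Euclidean problems with the given parameters.
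\begin{enumerate}[(i)]
\item If $\eta_t\le\rho\eta_1$ for all $t$, then $T\ge c\bar\phi U_\delta/\rho$.
\item If $\hat x=x_1-\sum_t\gamma_t\hat g_t$ for deterministic $\gamma_t\in\R$, then $T\ge c\bar\phi U_\delta$.
\item If the guarantee still holds when Assumption~\ref{as:loc} is weakened to $\|x^*-x_1\|\le D$, then $T\ge c(\bar\phi U_\delta)^{1/2}$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:nec}. Part (ii) is a version, for our problem class, of the lower bound of \citet{Fatkhullin2025}. Part (i) with $\rho=1$ shows that the exponent $\theta$ of \citet{Eldowa2024} is optimal for non-increasing schedules, whatever the output. Under Assumption~\ref{as:poly}, it also shows that any poly-logarithmic method must use steps that exceed the first one by a power of $1/\delta$. Our schedules thus describe the limits of the plain recursion, and we do not propose them as a practical replacement for truncation.

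Finally, Theorem~\ref{thm:lower} concerns one uninterrupted run. If the iterate may be reset to $x_1$ before each probe, no descent is needed, and the proof of Theorem~\ref{thm:general} gives a complexity linear in $L$. The extra powers of $L$ are the cost of recovering from outliers through step-sizes alone.

\begin{thebibliography}{99}\small
\bibitem[Altschuler and Parrilo(2025)]{Altschuler2025} J.~Altschuler and P.~Parrilo. Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. \emph{Mathematical Programming}, 2025.
\bibitem[Beck and Teboulle(2003)]{Beck2003} A.~Beck and M.~Teboulle. Mirror descent and nonlinear projected subgradient methods for convex optimization. \emph{Operations Research Letters}, 31, 2003.
\bibitem[Bercu and Touati(2008)]{Bercu2008} B.~Bercu and A.~Touati. Exponential inequalities for self-normalized martingales with applications. \emph{Annals of Applied Probability}, 18, 2008.
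\bibitem[Davis et~al.(2019)]{Davis2019} D.~Davis, D.~Drusvyatskiy, and V.~Charisopoulos. Stochastic algorithms with geometric step decay converge linearly on sharp functions. arXiv:1907.09547, 2019.
\bibitem[Davis et~al.(2021)]{Davis2021} D.~Davis, D.~Drusvyatskiy, L.~Xiao, and J.~Zhang. From low probability to high confidence in stochastic convex optimization. \emph{JMLR}, 22, 2021.
\bibitem[Eldowa and Paudice(2024)]{Eldowa2024} K.~Eldowa and A.~Paudice. General tail bounds for non-smooth stochastic mirror descent. \emph{AISTATS}, 2024. arXiv:2312.07142.
\bibitem[Fatkhullin et~al.(2025)]{Fatkhullin2025} I.~Fatkhullin, F.~H\"ubler, and G.~Lan. Can SGD handle heavy-tailed noise? arXiv:2508.04860, 2025.
\bibitem[Gorbunov et~al.(2020)]{Gorbunov2020} E.~Gorbunov, M.~Danilova, and A.~Gasnikov. Stochastic optimization with heavy-tailed noise via accelerated gradient clipping. \emph{NeurIPS}, 2020.
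\bibitem[Grimmer(2024)]{Grimmer2024} B.~Grimmer. Provably faster gradient descent via long steps. \emph{SIAM Journal on Optimization}, 34, 2024.
\bibitem[Harris(1960)]{Harris1960} T.~E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proceedings of the Cambridge Philosophical Society}, 56, 1960.
\bibitem[Hsu and Sabato(2016)]{Hsu2016} D.~Hsu and S.~Sabato. Loss minimization and parameter estimation with heavy tails. \emph{JMLR}, 17, 2016.
\bibitem[Liu(2026)]{Liu2026} Z.~Liu. Clipped gradient methods for nonsmooth convex optimization under heavy-tailed noise: A refined analysis. \emph{ICLR}, 2026. arXiv:2512.23178.
\bibitem[Liu and Zhou(2024)]{LiuZhou2024} Z.~Liu and Z.~Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. \emph{ICLR}, 2024. Extended version: arXiv:2312.08531.
\bibitem[Liu et~al.(2023)]{Liu2023} Z.~Liu, T.~D. Nguyen, T.~H. Nguyen, A.~Ene, and H.~Nguyen. High probability convergence of stochastic gradient methods. \emph{ICML}, 2023.
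\bibitem[Loshchilov and Hutter(2017)]{Loshchilov2017} I.~Loshchilov and F.~Hutter. SGDR: Stochastic gradient descent with warm restarts. \emph{ICLR}, 2017.
\bibitem[Lyons(1992)]{Lyons1992} R.~Lyons. Random walks, capacity and percolation on trees. \emph{Annals of Probability}, 20, 1992.
\bibitem[Madden et~al.(2024)]{Madden2024} L.~Madden, E.~Dall'Anese, and S.~Becker. High probability convergence bounds for non-convex stochastic gradient descent with sub-Weibull noise. \emph{JMLR}, 25, 2024.
\bibitem[Nemirovski and Yudin(1983)]{Nemirovski1983} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Nguyen et~al.(2023)]{Nguyen2023} T.~D. Nguyen, T.~H. Nguyen, A.~Ene, and H.~Nguyen. Improved convergence in high probability of clipped gradient methods with heavy tailed noise. \emph{NeurIPS}, 2023.
\bibitem[Rio(2017)]{Rio2017} E.~Rio. About the constants in the Fuk--Nagaev inequalities. \emph{Electronic Communications in Probability}, 22, 2017.
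\bibitem[Sadiev et~al.(2023)]{Sadiev2023} A.~Sadiev, M.~Danilova, E.~Gorbunov, S.~Horv\'ath, G.~Gidel, P.~Dvurechensky, A.~Gasnikov, and P.~Richt\'arik. High-probability bounds for stochastic optimization and variational inequalities: the case of unbounded variance. \emph{ICML}, 2023.
\bibitem[Shepp(1972)]{Shepp1972} L.~A. Shepp. Covering the line with random intervals. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 23, 1972.
\bibitem[Suvorikova et~al.(2026)]{Suvorikova2026} A.~Suvorikova, E.~Gladin, D.~Dvinskikh, A.~Agafonov, M.~Alkousa, Y.~Dorn, V.~Matyukhin, and A.~Gasnikov. Clipped or unclipped? Finite-sample trade-offs for averaged SGD under heavy-tailed noise. arXiv:2609.32962, 2026.
\bibitem[von Bahr and Esseen(1965)]{Bahr1965} B.~von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Annals of Mathematical Statistics}, 36, 1965.
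\bibitem[Yang and Lin(2018)]{Yang2018} T.~Yang and Q.~Lin. RSG: Beating subgradient method without smoothness and strong convexity. \emph{JMLR}, 19, 2018.
\end{thebibliography}

\appendix
\section{Basic Results for Stochastic Mirror Descent}\label{app:basic}
\begin{lemma}\label{lem:basic}
Under Assumptions~\ref{as:reg} and~\ref{as:loc} with $\eps=1$ and $D=1/4$, the following hold for any positive step-sizes.
\begin{enumerate}[(i)]
\item $|r_t-N(x_t-x_1)|\le1/4$.
\item If $r_t>1$, then $f(x_t)-f^*\ge r_t$.
\item $r_{t+1}^2\le r_t^2-2\eta_t(f(x_t)-f^*)+2\eta_t\ip{\xi_t}{x_t-x^*}+\eta_t^2\|\hat g_t\|_*^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Translate so that $x_1=0$. Then $N(x^*)\le1/4$.

(i) The gradient of $\psi=N^2/2$ satisfies $\ip{\nabla\psi(x)}{x}=N(x)^2$ and $|\ip{\nabla\psi(x)}{z}|\le N(x)N(z)$. Hence
\[
r_t^2=N(x^*)^2+N(x_t)^2-2\ip{\nabla\psi(x_t)}{x^*}
\]
lies between $(N(x_t)-N(x^*))^2$ and $(N(x_t)+N(x^*))^2$.

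(ii) By (i), $b=N(x_t-x^*)\ge r_t-1/2>1/2$. For $\lambda\in(1/(2b),1]$, the point $x^*+\lambda(x_t-x^*)$ is at $N$-distance more than $1/2$ from $x^*$, so it is not $\eps$-optimal. By convexity, $\lambda(f(x_t)-f^*)>1$. Letting $\lambda\downarrow1/(2b)$ gives $f(x_t)-f^*\ge2b\ge2r_t-1\ge r_t$.

(iii) This is the standard one-step inequality \citep{Beck2003}. The optimality condition for \eqref{eq:smd} and the three-point identity give
\[
\eta_t\ip{\hat g_t}{x_t-x^*}\le\tfrac12r_t^2-\tfrac12r_{t+1}^2+\eta_t\ip{\hat g_t}{x_t-x_{t+1}}-B_\psi(x_{t+1},x_t)\,.
\]
By strong convexity, the last two terms sum to at most $\eta_t^2\|\hat g_t\|_*^2/2$. It remains to use $\ip{g_t}{x_t-x^*}\ge f(x_t)-f^*$.
\end{proof}

\section{Proofs of Section~\ref{sec:upper}}\label{app:upper}
\subsection{Proof of Lemma~\ref{lem:stage}}
Let $a=R/256$ and $\Phi_t=\sqrt{r_t^2+a^2}$, so that $\max\{r_t,a\}\le\Phi_t\le r_t+a$. By the concavity of the square root and Lemma~\ref{lem:basic}(iii),
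\[
\Phi_{t+1}\le\Phi_t-\eta\,\frac{f(x_t)-f^*}{\Phi_t}+\omega_t\,,\qquad \omega_t=\eta\ip{\xi_t}{u_t}+\frac{\eta^2}{a}\big(G^2+\|\xi_t\|_*^2\big)\,.
\]
By \eqref{eq:n0} and the definition of $Z$, the sum of the $\omega_t$ over any interval of steps in the stage is at most
\[
R\big(2^{-9}Z+2^{-10}+2^{-12}Z^2\big)\le a\max\{1,Z^2\}\,.
\]
Dropping the non-positive drift term proves (i).

For (ii), suppose first that $r_s\le R/2$ for some $s\le n$. Summing from $s$ gives $\Phi_{n+1}\le R/2+2a\le R$. Otherwise, $r_t>R/2\ge1$ for all $t\le n$. Lemma~\ref{lem:basic}(ii) then gives $(f(x_t)-f^*)/\Phi_t\ge r_t/(r_t+a)\ge3/4$. Hence $\Phi_{n+1}\le2R+a-\frac34\cdot2R+a\le R$. \qed

\subsection{Proof of Corollary~\ref{cor:poly}}
Let $b(n,\beta)$ be the bound of Lemma~\ref{lem:noise}(i) in Appendix~\ref{app:conc}, and let $\beta_k=1/(100(k+2))$. For a large enough constant in the definition of $n_k$, condition \eqref{eq:n0} holds and $b(n_k,\beta_k)\le1$. Moreover, $b(n,\beta/z)\le z\,b(n,\beta)$ for $z\ge1$. Let $Z_k^*$ be the largest value of $Z$ among the $k+2$ stages of cycle $k$. By a union bound, conditionally on the history before the cycle,
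\begin{equation}\label{eq:ztail}
P(Z_k^*>z)\le\frac1{100z}\qquad\text{for all }z\ge1\,.
\end{equation}

We claim that the probe of cycle $k$ is successful if
\begin{equation}\label{eq:good}
Z_i^*\le2^{(k-i)/4}\qquad\text{for all }i\le k\,.
\end{equation}
The scales in cycle $i$ sum to at most $2^{i+2}+256$. By Lemma~\ref{lem:stage}(i), this cycle increases the radius by at most $\frac{33}{32}2^i\max\{1,Z_i^*\}^2$. Under \eqref{eq:good}, cycle $k$ thus starts at radius at most
\[
\frac14+\frac{33}{32}\sum_{i<k}2^i2^{(k-i)/2}\le2^{k+2}\,.
\]
All its stages are calm, by \eqref{eq:good} with $i=k$. Repeated use of Lemma~\ref{lem:stage}(ii) shows that its probe starts at radius at most $2$, which proves the claim.

Let $Y_i$ be the number of integers $m\ge0$ with $Z_i^*>2^{m/4}$. Cycle $i$ violates \eqref{eq:good} for at most $Y_i$ values of $k$. Hence at most $\sum_{i\le K}Y_i$ of the first $K$ probes are unsuccessful. By \eqref{eq:ztail}, conditionally on the past, $P(Y_i>m)\le2^{-m/4}/100$. Therefore,
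\[
\E e^{Y_i/8}\le1+\frac{e^{1/8}-1}{100}\sum_{m\ge0}\big(e^{1/8}2^{-1/4}\big)^m\le1.03\le e^{1/32}\,.
\]
It follows that $P(\sum_{i\le K}Y_i>K/2)\le e^{K/32-K/16}$. Theorem~\ref{thm:general} now bounds the failure probability by $2e^{-K/32}$. To conclude, take $K=\lceil32L\rceil$ and use $T\le K(K+2)n_K$. \qed

\subsection{Proof of Corollary~\ref{cor:wei}}
Fix an integer $m\ge1$ with $1/(\theta m)<\gamma$. In this proof, constants may depend on $\theta$, $\gamma$ and $m$. Set
\[
\alpha=\frac1{2m+2}\,,\quad \kappa=\big\lceil L^{\frac1{\theta m}}\big\rceil\,,\quad B=\frac{4\kappa}{\alpha}\,,\quad M=\big\lceil2L^{1-\frac1\theta}\big\rceil\,,\quad L_i=\frac{2\kappa^i}{\alpha}\quad(0\le i\le m)\,.
\]

\paragraph{The schedule.} Let $h\ge1$ be an integer chosen below. We define blocks of depth $i$ and height $j$ recursively.
\begin{itemize}
\item A block of depth $0$ has as its \emph{own stages} those of scales $2^j,2^{j-1},\dots,2$, followed by a probe.
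\item A block of depth $i\ge1$ has own stages of scales $2^j,2^{j-1},\dots,2^{j-Bh}$. They are followed by $B$ \emph{children}, which are blocks of depth $i-1$ and heights $j-Bh+kh$ for $k=1,\dots,B$.
\end{itemize}
The schedule consists of $M$ blocks of depth $m$ and heights $j_0+kh$ for $k=1,\dots,M$, where $j_0=mBh+8$. Every height is at least $8$, so all the scales within a block of height $j$ lie in $[2,2^j]$.

There are $K=MB^m$ probes, and $2L\le K\le CL$. All heights are at most $C(\kappa+M)h$. Hence the total number $V$ of stages is at most $CL^2h$. We can therefore choose $h=\lceil C\log(eL)\rceil$ such that
\[
V(L+1+\log V)^{2\theta}\le2^h\,.
\]
Let $\Lambda=1+\bar G^2+\bar\phi^2$. The own stages of a block of depth $i$ have length $\lceil C\Lambda(L_i+1+\log V)^\theta\rceil$. For $C$ large enough, \eqref{eq:n0} holds, and Lemma~\ref{lem:noise}(ii) shows that each such stage satisfies, conditionally on the past,
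\begin{equation}\label{eq:weistage}
P(Z>1)\le e^{-L_i-1}/V\,,\qquad P\big(Z>(L+1+\log V)^\theta\big)\le e^{-L-1}/V\,.
\end{equation}
Let $\mathcal E$ be the event that the sum of $\max\{1,Z^2\}$ over all stages is at most $2^h$. By \eqref{eq:weistage}, $P(\mathcal E)\ge1-e^{-L-1}$.

\paragraph{Spoiled blocks.} Call a block \emph{spoiled} if one of its own stages is not calm, or if more than $\alpha B$ of its children are spoiled. We show by induction that a block of depth $i$ is spoiled with conditional probability at most $e^{-L_i}$. For $i=0$, this follows from \eqref{eq:weistage}.

Suppose that it holds at depth $i$. By a union bound over subsets and successive conditioning, more than $\alpha B'$ out of $B'$ consecutive blocks of depth $i$ are spoiled with conditional probability at most
\begin{equation}\label{eq:many}
2^{B'}e^{-\alpha B'L_i}\le e^{-B'\kappa^i}\,.
\end{equation}
For $B'=B$, the right side equals $e^{-2L_{i+1}}$. Since $e^{-2L_{i+1}}+e^{-L_{i+1}-1}\le e^{-L_{i+1}}$, the induction is complete. Using \eqref{eq:many} once more, at most $\alpha M$ blocks of depth $m$ are spoiled, except with probability $e^{-M\kappa^m}\le e^{-2L}$.

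\paragraph{Successful probes.} We work on $\mathcal E$. By Lemma~\ref{lem:stage}(i), any sequence of consecutive stages with scales at most $R$ increases the radius by at most $2^hR$. This has the following consequence. If consecutive blocks have heights $j'+h,j'+2h,\dots$ and the first starts at radius at most $2^{j'}$, then the $k$-th starts at radius at most $2^{j'}+2^{j'+kh}\le2^{j'+kh+1}$.

We claim that in an unspoiled block of depth $i$ and height $j$, started at radius at most $2^{j+1}$, at most a fraction $i\alpha$ of the probes is unsuccessful. For $i=0$, this follows from Lemma~\ref{lem:stage}(ii). For $i\ge1$, the same lemma shows that the own stages bring the radius down to $2^{j-Bh}$. By the preceding observation, every child then meets its starting condition. All children contain the same number of probes, and at most a fraction $\alpha$ of the children is spoiled. The claim follows by induction.

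The same argument applies to the $M$ blocks of depth $m$. If at most $\alpha M$ of them are spoiled, at most a fraction $(m+1)\alpha=1/2$ of all probes is unsuccessful. By Theorem~\ref{thm:general}, the failure probability is at most $e^{-K}+e^{-2L}+e^{-L-1}\le3e^{-L-1}\le\delta$.

\paragraph{The horizon.} An own stage at depth $i$ has length at most $C\Lambda h^\theta\kappa^{i\theta}$. For $i\ge1$, there are $MB^{m-i}(Bh+1)$ such stages. As $m-i+i\theta\le m\theta$ and $\kappa^{m\theta}\le CL$, their total length is at most $C\Lambda h^{\theta+1}ML\kappa$. At depth $0$ there are at most $CK(\kappa+M)h$ stages, and the same bound holds. Hence
\[
T\le C\Lambda\,L^{2-\frac1\theta+\frac1{\theta m}}\log^{\theta+1}(eL)\le C\Lambda L^{2-\frac1\theta+\gamma}\,.
\]
This completes the proof. \qed

\section{Proofs of Section~\ref{sec:lower}}\label{app:lower}
\subsection{Proof of Lemma~\ref{lem:reduction}}
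Run the method on $f_+$ and $f_-$ with the same randomness. For the additive oracle, let $\mathcal D$ be the event that $\zeta_1,\dots,\zeta_T$ lie on distinct axes. For the planar oracle, let $\mathcal D$ be the sure event. In both cases, $\mathcal D$ is independent of $\mathcal C$ and $P(\mathcal D)\ge1/2$.

On $\mathcal C\cap\mathcal D$, we show by induction that the two runs coincide and that $\|x_t\|\ge1$ for all $t\le T$. Suppose that this holds for all $s<t$. Then $g_s=x_s/\|x_s\|$ in both runs, so they share $x_t$. Moreover, $\zeta_s$ is orthogonal to $x_s$; for the additive oracle, this is because $x_s$ lies in the span of $e_1,\zeta_1,\dots,\zeta_{s-1}$. Therefore,
\[
\|x_{s+1}\|=\sqrt{(\|x_s\|-\eta_s)^2+\eta_s^2J_s^2}\ \ge\ \max\{\|x_s\|-\eta_s,\ \eta_sJ_s\}\,.
\]
Unrolling gives $\|x_t\|\ge4-A_t$, and also $\|x_t\|\ge\eta_sJ_s-(A_t-A_{s+1})$ for every $s<t$. As $t$ is covered, $\|x_t\|\ge1$.

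On $\mathcal C\cap\mathcal D$, the two runs thus see the same answers and return the same point. This point cannot be $\eps$-optimal for both functions. \qed

\subsection{Proof of Lemma~\ref{lem:cells}}
Let $Q$ be a cell of length $\ell\ge1$, and let $Q^-=Q-\ell$ be the dyadic interval to its left. Suppose that a step $s$ meets $Q^-$ and that $\eta_sJ_s\ge3\ell$. For any $A_t\in Q$, we then have $s<t$ and $1+A_t-A_{s+1}\le1+2\ell\le3\ell$. Hence $t$ is covered.

Declare $Q$ free if some step meeting $Q^-$ has $\eta_s\ge3\ell/J_0$, and in that case let $E_Q$ be the sure event.

Suppose now that $Q$ is not free, so that all steps meeting $Q^-$ have $\eta_s<3\ell/J_0\le\ell/2$. Let $I_Q$ be the set of steps that start in $Q^-$. Since $Q$ contains some $A_t$, the steps cover $Q^-$, and at most one step meeting $Q^-$ starts before it. Hence $\sum_{s\in I_Q}\eta_s\ge\ell/2$. Define
\[
\mu_Q=\min\Big\{\mu>0:\ \sum_{s\in I_Q}\eta_s\,\I\{\eta_s\ge\ell/\mu\}\ge\ell/4\Big\}\,.
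\]
This number equals $\ell/\eta_s$ for some $s\in I_Q$, so $\mu_Q>J_0/3$.

For $s\in I_Q$, let $i(s,Q)=\lceil\log_2(3\ell/\eta_s)\rceil\ge3$. Let $E_Q$ be the event that $b_{s,i(s,Q)}=1$ for some $s\in I_Q$. On this event $\eta_sJ_s\ge3\ell$, as required. A step belongs to at most one set $I_Q$ per level, and different levels give different values of $i(s,Q)$. The events $E_Q$ therefore depend on disjoint sets of variables, and so they are independent. Since $2^{i(s,Q)}<6\ell/\eta_s$ and $\chi$ is non-increasing,
\[
\lambda_Q=\sum_{s\in I_Q}2^{-i(s,Q)}\chi\big(2^{i(s,Q)}\big)\ge\sum_{s\in I_Q}\frac{\eta_s}{6\ell}\,\chi(6\mu_Q)\,\I\{\eta_s\ge\ell/\mu_Q\}\ge\frac{\chi(6\mu_Q)}{24}\,.
\]

It remains to prove \eqref{eq:packing}. By the minimality of $\mu_Q$, the steps in $I_Q$ with $\eta_s>\ell/\mu_Q$ have total length less than $\ell/4$. The other steps in $I_Q$ thus have total length at least $\ell/4$. If $\mu_Q\ge u$, it follows that
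\[
1\le\frac4\ell\sum_{s\in I_Q}\eta_s\,\I\{\ell\ge u\eta_s\}\,.
\]
We sum over all such cells and use again that a step belongs to at most one $I_Q$ per level:
\[
\#\{Q\text{ not free}:\mu_Q\ge u\}\le4\sum_{s<T}\eta_s\sum_{j:\,2^j\ge u\eta_s}2^{-j}\le\frac{8T}{u}\,.
\]
This completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:tree}}
For a cell $Q$, let $e^{-w_Q}$ be the probability that every $A_t\in Q$ lies in a cell $Q'\subseteq Q$ for which $E_{Q'}$ occurs. Let $W_j$ be the sum of $w_Q$ over the cells of level $j$. Every $A_t\ge2^H$ lies in a cell of level $H$. By independence, the probability in the statement is at least $e^{-W_H}$.

At level $0$, we have $w_Q=F(\lambda_Q)$. At a higher level, let $w'$ be the sum of $w_{Q'}$ over the halves $Q'$ of $Q$ that are cells, and let $\pi=P(E_Q)$. By independence, $e^{-w_Q}=\pi+(1-\pi)e^{-w'}$, which is non-decreasing in $\pi$.

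Fix $\nu\in(0,1)$ and let $\pi'=1-e^{-\lambda_Q/\nu}$. By concavity, $\pi\ge\nu\pi'$. Together with the weighted AM--GM inequality, this gives
\[
e^{-w_Q}\ge\nu\pi'+(1-\nu)e^{-w'}\ge(\pi')^\nu e^{-(1-\nu)w'}\,.
\]
In other words, $w_Q\le(1-\nu)w'+\nu F(\lambda_Q/\nu)$.

At level $j$, we take $\nu=\tau_j:=a/(a+j)$. Since $\tau_0=1$, we obtain for all $j\ge0$, with $W_{-1}=0$,
\[
W_j\le(1-\tau_j)W_{j-1}+\tau_j\sum_{Q\text{ of level }j}F(\lambda_Q/\tau_j)\,.
\]
For $j\le H$, set $y_j=\tau/\tau_j=(j+a)/(H+a)\le1$. Then
\[
\prod_{l=j+1}^H(1-\tau_l)=\prod_{k=1}^a\frac{j+k}{H+k}\le y_j^a\,.
\]
Unrolling the recursion yields
\[
W_H\le\tau\sum_{j=0}^H\ \sum_{Q\text{ of level }j}y_j^{a-1}F(y_j\lambda_Q/\tau)\,,
\]
which proves the proposition. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
By Lemma~\ref{lem:reduction}, it suffices to bound $P(\mathcal C)$ from below. For any non-negative increasing function $\Psi$, the noise \eqref{eq:layers} satisfies
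\begin{equation}\label{eq:moment}
\E\Psi(J_t)\le\Psi(J_0)+\sum_{i\ge3}2^{-i}\chi(2^i)\Psi(2^i)\,.
\end{equation}
We also use two elementary bounds: $F(z)\le\log(1+1/z)$, and $F(z)\le C_bz^{-b}$ for every $b>0$.

\paragraph{Case (i).} Set
\[
n=T\phi^{-\frac p{p-1}}\,,\qquad H=\big\lceil n^{\frac{p-1}{2p-1}}\big\rceil\,,\qquad a=1+\Big\lceil\frac4{p-1}\Big\rceil\,,\qquad\tau=\frac a{a+H}\,.
\]
Take $J_0=6$ and
\[
\chi(u)=24\tau\min\Big\{(u/u_*)^{-\frac{p-1}2},\ (u/u_*)^{-2(p-1)}\Big\}\,,\qquad u_*=c\,(\phi^p/\tau)^{\frac1{p-1}}\,.
\]
Summing two geometric series in \eqref{eq:moment} gives $\E J_t^p\le6^p+C\tau u_*^{p-1}$. This is at most $\phi^p$ if $\phi\ge12$ and $c$ is small enough. Hence Assumption~\ref{as:poly} holds.

We first cover the times with $A_t\ge2^H$. Free cells contribute nothing to the sum in Proposition~\ref{prop:tree}. For any other cell and any $b\in(0,a-1]$,
\[
\sup_{0<y\le1}y^{a-1}F(y\lambda_Q/\tau)\le C_b(\lambda_Q/\tau)^{-b}\,.
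\]
Let $v_Q=6\mu_Q/u_*$. If $v_Q\le1$, Lemma~\ref{lem:cells} gives $\lambda_Q/\tau\ge v_Q^{-(p-1)/2}$, and we take $b=4/(p-1)$. If $v_Q>1$, it gives $\lambda_Q/\tau\ge v_Q^{-2(p-1)}$, and we take $b=1/(4(p-1))$. In both cases, the supremum is at most $C\min\{v_Q^2,\sqrt{v_Q}\}$. By \eqref{eq:packing}, at most $48T/(u_*v)$ cells have $v_Q\ge v$. Therefore,
\[
\sum_{Q\text{ not free}}\min\{v_Q^2,\sqrt{v_Q}\}\le\frac{48T}{u_*}\Big(\int_0^12\,dv+\int_1^\infty\frac{dv}{2v^{3/2}}\Big)=\frac{144T}{u_*}\,.
\]
Since $\tau T/u_*\le CnH^{-p/(p-1)}$, the event of Proposition~\ref{prop:tree} has probability at least $\exp(-CnH^{-p/(p-1)})$.

Next, we cover the times with $3<A_t<2^H$ by one early jump. We may assume that $A_T>3$, as otherwise $\mathcal C$ is sure. For the steps that start in $[0,1)$, the numbers $\eta_s'=\min\{\eta_s,1\}$ sum to at least $1$. Let $I$ be the set of these steps with $\eta_s'\ge1/(2T)$. Then $\sum_{s\in I}\eta_s'\ge1/2$.

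For $s\in I$, let $i_s=\lceil\log_2(2^{H+2}/\eta_s')\rceil\ge3$. If $b_{s,i_s}=1$ for some $s\in I$, then $\eta_sJ_s\ge2^{H+2}$, and all the times in question are covered. As $2^{i_s}<2^{H+3}/\eta_s'\le2^{H+4}T$, this event has probability $1-e^{-\lambda}$ with
\[
\lambda\ge2^{-H-4}\chi(2^{H+4}T)\ge2^{-H-4}\,\tau\,\big(1+2^{H+4}T/u_*\big)^{-2(p-1)}\,.
\]
Using $T/u_*\le Cn$ and $\tau\ge1/(H+1)$, we get $F(\lambda)\le C(H+\log(1+n))$.

Both events are increasing functions of finitely many independent Bernoulli variables. By the inequality of \citet{Harris1960}, the probability of their intersection is at least the product of their probabilities. Hence
\[
-\log P(\mathcal C)\le C\big(H+\log(1+n)+nH^{-\frac p{p-1}}\big)\le C\big(1+n^{\frac{p-1}{2p-1}}\big)\,.
\]

\paragraph{Case (ii).} Take $J_0=\phi\log^\theta(3/2)$, which is at least $6$ when $\phi\ge C$. Let $\chi(u)=\exp(-(u/\phi)^{1/\theta})$. By \eqref{eq:moment}, $\E\exp((J_t/\phi)^{1/\theta})\le3/2+1/4$, so Assumption~\ref{as:wei} holds.

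Let $n=T/\phi$, and call $F(\lambda_Q)=-\log P(E_Q)$ the \emph{cost} of $Q$. Free cells have cost zero. For the others, $\mu_Q>J_0/3$ gives
\[
F(\lambda_Q)\le\log25+(6\mu_Q/\phi)^{1/\theta}\le C(\mu_Q/\phi)^{1/\theta}\,.
\]
By \eqref{eq:packing}, the $k$-th largest $\mu_Q$ is at most $8T/k$. Since $\theta>1$, any $k$ cells have total cost at most $Cn^{1/\theta}k^{1-1/\theta}$. Also by \eqref{eq:packing}, at most $24T/J_0\le Cn$ cells are not free. The total cost of all cells is thus at most $Cn$.

Let $H=\lceil n^{(\theta-1)/(2\theta-1)}\rceil$. Some level $j\in\{0,\dots,H-1\}$ has total cost at most $Cn/H$. Select all cells of this level, together with those intervals $[2^k,2^{k+1})$, $0\le k<j$, that are cells. Every $A_t\ge1$ lies in a selected cell, so $\mathcal C$ holds if all their events occur. By independence,
\[
-\log P(\mathcal C)\le C\big(n/H+n^{1/\theta}H^{1-1/\theta}\big)\le C\big(1+n^{\frac\theta{2\theta-1}}\big)\,.
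\]
This completes the proof. \qed

\section{Proofs of Section~\ref{sec:nec}}\label{app:nec}
To prove Proposition~\ref{prop:nec}, we use the units and the additive oracle of Section~\ref{sec:lower}. For a number $U\ge1$, let $J_t=U$ with probability $\beta$, and $J_t=1$ otherwise. We take $\beta=\frac12\min\{1,(\phi/U)^p\}$ or $\beta=\frac12\exp(-(U/\phi)^{1/\theta})$, according to the noise model. The noise assumption then holds for $\phi\ge C$.

In each case below, we find a deterministic step $s_0$ such that the method fails on at least one of two problems on the event $\mathcal D\cap\{J_{s_0}=U\}$. Here $\mathcal D$ is the event that the noise directions lie on distinct axes. This gives $\delta\ge\beta/4$, and so $U\ge c\phi U_\delta$.

(i) Take $U=2\rho T$ and $s_0=1$. Whenever $A_t>3$, we have $\eta_1U\ge2A_t\ge1+A_t$. Hence all times are covered, and the proof of Lemma~\ref{lem:reduction} applies.

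(ii) Take $U=2T$, let $\Gamma=\sum_t|\gamma_t|$, and let $s_0$ maximize $|\gamma_s|$. If $\Gamma\le3$, the first coordinate of $\hat x$ is at least $1$. If $\Gamma>3$, its coordinate along $\zeta_{s_0}$ has absolute value at least $U\Gamma/T-\Gamma>3$. Either way, $\|\hat x\|\ge1$, and the method fails on both $f_+$ and $f_-$.

(iii) Write $x=(y,z)\in\R\times\R^{d-1}$, and let
\[
\tilde f_\pm(x)=\max\big\{f_\pm(ye_1),\ \|z\|/(2T)\big\}\,.
\]
These functions are convex and $1$-Lipschitz, with minimizers $\pm e_1/4$ and disjoint $\eps$-optimal sets. They agree on the open set $\{|y|>3/4\}\cup\{\|z\|>T\}$, because $f_\pm(ye_1)\le1/2$ for $|y|\le3/4$. It suffices to keep all the queries in this set.

We always have $y_t\ge4-A_t$, which settles the times with $A_t\le3$. If there are other times, some step $s_0$ starting in $[0,1)$ has $\eta_{s_0}\ge1/T$. Take $U=4T^2$. The $z$-component of any subgradient has norm at most $1/(2T)$. Hence, on $\mathcal D$,
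\[
\|z_t\|\ge\eta_sJ_s-A_t/(2T)\qquad\text{for all }s<t\,.
\]
If $3<A_t<4T^2$, the choice $s=s_0$ gives $\|z_t\|\ge2T$. If $A_t\ge4T^2$, some $s<t$ has $\eta_s\ge A_t/T$, which gives $\|z_t\|\ge A_t/(2T)\ge2T$. \qed

\section{Concentration Inequalities}\label{app:conc}
We use two known facts. Let $(X_t)_{t\le n}$ be a real martingale difference sequence, let $X^*=\max_{k\le n}|\sum_{t\le k}X_t|$, and let $\beta\in(0,1)$.
\begin{enumerate}[(a)]
\item If $\E_t|X_t|^s\le v^s$ for some $s>1$, then with probability at least $1-\beta$,
\[
X^*\le C_sv\big(\sqrt{n\log(e/\beta)}+(n/\beta)^{1/s}\big)\,.
\]
For $s\le2$, this follows from the inequality of \citet{Bahr1965} and Doob's inequality. For $s>2$, it is the Fuk--Nagaev inequality \citep[Corollary~3.2]{Rio2017}.
\item If $\E_t\exp((|X_t|/v)^{1/\theta})\le2$ for some $\theta\ge1$, then with probability at least $1-\beta$,
\[
X^*\le C_\theta v\big(\sqrt{n\log(e/\beta)}+\log^\theta(en/\beta)\big)\,.
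\]
See \citet{Madden2024} and \citet[Appendix~E]{Eldowa2024}. The latter also shows that centering a variable preserves this moment condition, with $v$ replaced by $C_\theta v$.
\end{enumerate}

\begin{lemma}\label{lem:noise}
For a stage of length $n$ and any $\beta\in(0,1)$, the following holds with probability at least $1-\beta$, conditionally on the history before the stage.
\begin{enumerate}[(i)]
\item Under Assumption~\ref{as:poly}, $Z\le C\phi\big(\sqrt{\log(e/\beta)/n}+n^{1/p-1}\beta^{-1/p}\big)$.
\item Under Assumption~\ref{as:wei}, $Z\le C\phi\big(\sqrt{\log(e/\beta)/n}+\log^\theta(e/\beta)/n\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We bound each of the two terms of $Z$ with failure probability $\beta/2$. Since $|\ip{\xi_t}{u_t}|\le\|\xi_t\|_*$, facts (a) and (b) apply directly to the first term. For the second, let $\Sigma=\sum_t\|\xi_t\|_*^2$.

If $p\le2$, then $\Sigma^{p/2}\le\sum_t\|\xi_t\|_*^p$, and Markov's inequality gives $\sqrt\Sigma\le\phi(2n/\beta)^{1/p}$. If $p>2$, we apply (a) with $s=p/2$ and $v=2\phi^2$ to $\|\xi_t\|_*^2-\E_t\|\xi_t\|_*^2$. This gives $\Sigma\le C\phi^2(n\log(e/\beta)+(n/\beta)^{2/p})$, and (i) follows.

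Under Assumption~\ref{as:wei}, we apply (b) to the same sequence, with shape $2\theta$ and $v=C\phi^2$. This gives $\Sigma\le C\phi^2(n\log(e/\beta)+\log^{2\theta}(en/\beta))$. Part (ii) follows because $\log^\theta(en/\beta)\le C(\sqrt n+\log^\theta(e/\beta))$.
\end{proof}

\end{document}
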